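# The qubit cost of quantum population coding in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Bai, Chiribella and Hayashi showed that $n$ copies of a state from an $f$-parameter family can be stored in about $(f/2)\log n$ bits and comparatively few qubits, provided that the dimension is fixed and the spectrum is generic. We determine how far the number of qubits can be lowered when the bound must hold in every dimension. We consider uniformly identifiable families with bounded Lipschitz logarithmic derivatives, a small error $\epsilon$ in trace distance, and $n\ge\epsilon^{-200}$ copies. Every such family, in finite or infinite dimension, can be stored in $(c_f+o(1))\log(1/\epsilon)$ qubits and $(f/2)\log n+O(\log(1/\epsilon))$ bits. The constant $c_f$ cannot be lowered, even with unlimited classical memory. We show this with explicit families, depending on $\epsilon$, of dimension $O(\log(1/\epsilon))$. The constant is given by an optimization over two real variables and lies strictly between $f/2$ and $f/2+1$. The proof includes a form of quantum local asymptotic normality for mixed states whose error is independent of the dimension and the spectrum.

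## I. Introduction

A quantum sensor that is run $n$ times produces $n$ copies of a state $\rho_\theta$, where $\theta$ is unknown. If the measurement is to be chosen later, the copies must be stored. In *compression for quantum population coding* [1], an encoder writes $\rho_\theta^{\otimes n}$ into a memory of bits and qubits, and a decoder must restore it for every $\theta$. Qubits are the more expensive part of the memory, so one wants to know how few of them suffice.

Building on [2–4], Yang, Bai, Chiribella and Hayashi [1] proved that generic qudit families with $f$ parameters have total memory cost $(f/2)\log n$ at leading order. If $f_q$ of the parameters move the eigenbasis, their protocol uses $f_q\delta\log n$ qubits and, for small $\delta$, has error $O(n^{-\delta/2})$. They also proved that the qubits cannot be eliminated. The total cost in fixed dimension has since been refined [5]. Related converse bounds with free classical memory concern measure-and-prepare schemes [6] and coherent states of one mode [7].

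The dimension enters the protocol of [1] through quantum local asymptotic normality (Q-LAN) [8], whose limit has one bosonic mode for each pair of eigenvalues. It is not evident that this dependence can be removed. For a single copy it cannot: even for families of two states, the memory admits no bound in terms of the error alone [9,10].

Here we show that, for many copies from a regular family, the dependence can be removed, and we find the optimal worst-case number of qubits at leading order. The difficulty is that one parameter can displace arbitrarily many thermal modes with different occupation numbers, and beam splitters cannot merge such modes. We replace them by $O(\log(1/\epsilon))$ modes per unit of frequency. In the worst case the thermal noise of these modes must be stored coherently, including fluctuations of probability about $\epsilon$. On the other hand, modes of low frequency let the encoder learn about $\theta$ with little disturbance, which saves qubits. The optimal constant balances these two effects.

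Section II states the results. Section III compresses multimode displaced thermal states, and Section IV extends the protocol to identically prepared systems. Section V proves the matching lower bound, and Section VI concludes. Two lemmas are proved in the Appendix.

## II. Main result

Let $\Theta=[-1,1]^f$. Consider a family $\{\rho_\theta\}_{\theta\in\Theta}$ of states on a separable Hilbert space, continuously differentiable in trace norm. We call it *$M$-regular* if there are operators $Y_a(\theta)$, $a=1,\dots,f$, such that

$$
\partial_a\rho_\theta=Y_a(\theta)\rho_\theta+\rho_\theta Y_a(\theta)^\dagger,\qquad \|Y_a(\theta)\|\le M,\qquad \|Y_a(\theta)-Y_a(\theta')\|\le M|\theta-\theta'|, \tag{1}
$$

and if

$$
\|\rho_\theta-\rho_{\theta'}\|_1\ge|\theta-\theta'|/M. \tag{2}
$$

Every smooth embedding of $\Theta$ into the full-rank states of a qudit is regular for some $M$. A family $e^{-i\theta H}\rho e^{i\theta H}$ satisfies (1) with $M=\|H\|$, whatever the rank and spectrum of $\rho$.

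A protocol with $Q$ qubits consists of an encoding channel $\mathcal E$ and a decoding channel $\mathcal D$. The memory between them holds a discrete classical variable and a quantum system of dimension at most $2^Q$. As in [1], the error is

$$
\sup_{\theta\in\Theta}\tfrac12\big\|\mathcal D\circ\mathcal E(\rho_\theta^{\otimes n})-\rho_\theta^{\otimes n}\big\|_1 .
$$

To define the optimal constant, let $\tau_\omega=(1-e^{-\omega})e^{-\omega\hat a^\dagger\hat a}$ be the thermal state of a mode of *frequency* $\omega$. Let $S$ and $D$ denote entropy and relative entropy, in nats. For a function $\phi$ of the frequency and $0<p\le1$, set

$$
\langle\phi\rangle_p=\frac1{2\pi^2}\int_0^\infty\phi(\omega_p(k))\,dk,\qquad\text{where}\quad \cosh\frac{\omega_p(k)}2=\frac1p\cosh\frac k2,
$$

and set $\langle\phi\rangle_0=0$. Define

$$
c_f=f\,\sup\left\{\frac{\arccos p}\pi+\big\langle S(\tau_{\beta\omega})\big\rangle_p\ :\ p,\beta\in(0,1),\ \ f\big\langle D(\tau_{\beta\omega}\|\tau_\omega)\big\rangle_p\le1\right\}. \tag{3}
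$$

**Theorem 1.** *Fix $f$, $M$ and $\delta>0$. There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-200}$, every $M$-regular family can be compressed with error at most $\epsilon$ into $(c_f+\delta)\log(1/\epsilon)$ qubits and $(f/2)\log n+2f\log(1/\epsilon)$ classical bits.*

**Theorem 2.** *Fix $f$ and $\delta>0$. For every sufficiently small $\epsilon$ there is a $3f$-regular family of full-rank states, of dimension $O_{f,\delta}(\log(1/\epsilon))$, with the following property. For $n\ge\epsilon^{-200}$, every protocol with error at most $\epsilon$ uses at least $(c_f-\delta)\log(1/\epsilon)$ qubits, regardless of its classical memory.*

The exponent 200 is not optimized. The family in Theorem 2 depends on $\epsilon$, so the theorem concerns bounds that are uniform in the dimension. A particular family may need fewer qubits.

To compare with [1], take $\epsilon=n^{-\delta/2}$ with $\delta\le1/100$. When all parameters move the eigenbasis, the $f\delta\log n$ qubits of [1] are replaced by $(c_f/2+o(1))\,\delta\log n$. The new bound holds even if the dimension grows with $n$, and it cannot be improved once the dimension is allowed to be of order $\log n$.

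We will need a dual description of $c_f$. The Rényi entropy of $\tau_\omega$ is

$$
S_\beta(\omega)=\frac{\beta\ln(1-e^{-\omega})-\ln(1-e^{-\beta\omega})}{1-\beta}.
$$

We extend it to an even function and write $g(\omega)=S_{1/2}(\omega)=\ln\coth(|\omega|/4)$.

**Lemma 1.** *For $0<\beta\le1/2$, let $\Phi(\beta)=\max_{0\le p\le1}\langle S_\beta-2g\rangle_p$.*

*(a) If a positive measure $\lambda$ on $[0,\infty)$ satisfies $\int[g(\omega-\gamma)+g(\omega+\gamma)]\,d\lambda(\omega)\le1/2$ for all $\gamma\ge0$, then $\int(S_\beta-2g)\,d\lambda\le\Phi(\beta)$.*

*(b) One has*

$$
c_f=\frac f2+\min_{0<\beta\le1/2}\left\{\frac\beta{1-\beta}+f\,\Phi(\beta)\right\}. \tag{4}
$$

*Moreover $f/2<c_f<f/2+1$, the difference $c_f-f/2$ tends to $1$ as $f\to\infty$, and $c_1\ge1/6+1/\sqrt3$.*

The proof is in Appendix A. A numerical evaluation, which we do not use, gives $c_1\approx0.87$.

From now on $L=\ln(1/\epsilon)$. In Sections III and IV, $\beta$ is a minimizer in (4), and all asymptotic estimates are uniform over $M$-regular families.

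## III. Compression of displaced thermal states

### A. Conversions between Gaussian models

A *Gaussian model* $G$ consists of $m$ observables with $[R_j,R_k]=2i\Omega_{jk}$ and Gaussian states $G_u$, $u\in\mathbb R^f$, with mean $\ell^Tu$ and a fixed covariance matrix $V>0$. Here $\ell$ is a real $f\times m$ matrix of rank $f$, and $\Gamma=V+i\Omega\ge0$.

After a linear change of variables, $G_u$ is a product of displaced thermal states, possibly pure, and classical normal variables of unit variance. Any system carrying the observables $R_j$ can be brought to this form by a channel. One splits off the modes by the Stone–von Neumann theorem, measures the classical variables, and discards the rest.

The *Fisher function* of the model is

$$
F_G(s)=\ell\,(V+is\Omega)^{-1}\ell^T,\qquad -1<s<1 .
$$

These matrices come from a one-parameter family of monotone metrics [11], which has also been used to bound conversion rates [12].

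If $V=I$, the eigenvalues of $i\Omega$ are $\pm\tanh(\omega/2)$ for each mode of frequency $\omega$, and $0$ for each classical variable. Thus $F_G$ has the form

$$
F_\nu(s)=\int\frac{d\nu(x)}{1+sx},
$$

where $\nu$ is a positive $f\times f$ matrix-valued measure on $[-1,1]$. The measure is *symmetric*, meaning that its reflection equals its complex conjugate.

Conversely, every finitely supported symmetric $\nu$ with invertible total mass comes from a model. Decomposing its atoms into rank-one matrices gives $\operatorname{rank}\nu(\{x\})$ modes for each $x=\tanh(\omega/2)>0$. It also gives at most $f$ classical variables, whose Fisher matrix is $\nu_0=\nu(\{0\})$.

**Lemma 2.** *Let $G$ and $G'$ be Gaussian models with $m$ and $m'$ variables.*

*(a) If $F_{G'}\le F_G$ on $(-1,1)$, one channel maps $G_u$ to $G'_u$ for all $u$.*

*(b) If $G^\kappa$ is obtained from $G$ by multiplying $V$ by $1+\kappa$, then $\|G^\kappa_u-G_u\|_1\le m\kappa$.*

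*(c) If $F_{G'}\le(1+\kappa)F_G$, the conversion in (a) is possible with error $2m'\kappa$ in trace norm.*

For $f=1$, the linear algebra behind (a) is the exact Calderón property of Hilbert couples [13].

*Proof.* (a) For complex $x$ write $\|x\|_s^2=x^\dagger(V+is\Omega)x$. Its minimum subject to $\ell x=y$ is $y^\dagger F_G(s)^{-1}y$. Hence, for every $x'$ and $s$, there is an $x$ with $\ell x=\ell'x'$ and $\|x\|_s\le\|x'\|_s$.

Consider the pairs

$$
\big(T^\dagger\Gamma T-\Gamma'+P_+,\ \ T^\dagger\bar\Gamma T-\bar\Gamma'+P_-\big),\qquad \ell T=\ell',\quad P_\pm\ge0 .
$$

They form a convex set, which is closed because $\Gamma+\bar\Gamma>0$. Suppose that it does not contain zero. Then there are $Z_\pm\ge0$ such that

$$
\operatorname{Tr}Z_+(T^\dagger\Gamma T-\Gamma')+\operatorname{Tr}Z_-(T^\dagger\bar\Gamma T-\bar\Gamma')\ge1
$$

for all admissible $T$. Adding a small multiple of the identity to $Z_\pm$ keeps the left side positive, so we may assume $Z_\pm>0$.

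Diagonalize the two matrices by congruence: $Z_\pm=\sum_k\frac{1\pm s_k}2e_ke_k^\dagger$ for a basis $(e_k)$ and numbers $|s_k|<1$. The left side becomes $\sum_k(\|Te_k\|_{s_k}^2-\|e_k\|_{s_k}^2)$. Choosing each $Te_k$ as in the first paragraph makes it nonpositive, a contradiction.

So some admissible $T$ satisfies $T^\dagger\Gamma T\le\Gamma'$ and $T^\dagger\bar\Gamma T\le\bar\Gamma'$. The same holds for $\bar T$, and by convexity we can take $T$ real. Add an independent centered Gaussian ancilla whose matrix of second moments is $\Gamma'-T^T\Gamma T$. The observables $T^TR+R^{\rm anc}$ then realize $G'$.

(b) Comparing geometric distributions and normal densities gives $G_u^\kappa\ge(1+\kappa)^{-m/2}G_u$, which implies the claim.

(c) Since $(1+2\kappa)V'+is\Omega'\ge(1+\kappa)(V'+is\Omega')$, part (a) converts $G$ into $(G')^{2\kappa}$. Now apply (b). ∎

### B. Reducing the number of modes

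By Lemma 2, a model can be replaced by any other with nearly the same Fisher function. We select an economical one by convex optimization and bound its atoms with Jensen's formula. Polyanskiy and Wu [14] used this way of counting atoms for maximum likelihood mixtures.

**Lemma 3.** *Let $\mu$ be a symmetric measure whose total mass and its inverse are $O(1)$, and put $\tilde F(s)=F_\mu(s/(1+\epsilon^3))$. There is a model $G$ with $O(L^2)$ variables and finite frequencies $\omega_j$ such that*

$$
(1-O(\epsilon L))\tilde F\le F_G\le(1+O(\epsilon L))\tilde F,\qquad \sum_jS_\beta(\omega_j)=O(L),
$$

$$
\sum_jS_\beta(\omega_j)-\tfrac12\ln\det(\epsilon I+\nu_0)\le f\big(\tfrac12+\Phi(\beta)\big)L+o(L). \tag{5}
$$

*Proof.* We identify $x$ with $\omega$ through $x=\tanh(\omega/2)$. Let $\mathsf I$ be the interval $|\omega|\le\lceil3L\rceil+2$. Let $\mathsf L\subset\mathsf I$ be the grid of integer multiples of a power of two of order $L^{-1/2}$. Over positive matrix measures on $\mathsf I$, minimize

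$$
\operatorname{Tr}\nu(\mathsf I\setminus\mathsf L)-\ln\det(\epsilon I+\nu_0)+\frac{\Delta(\nu)}\epsilon,\qquad
\Delta(\nu)=\max_{|s|\le1}\big\|\tilde F(s)^{-1/2}F_\nu(s)\tilde F(s)^{-1/2}-I\big\| .
$$

The objective is convex and weakly lower semicontinuous. The image of $\mu$ under $x\mapsto x/(1+\epsilon^3)$ has $\Delta=0$ and objective $O(L)$. Every $\nu$ has total mass $O(1+\Delta(\nu))$. Hence a minimizer exists and has $\Delta=O(\epsilon L)$. By convexity we can take it symmetric.

*Optimality conditions.* Write $\Delta(\nu)$ as a maximum over signed measures $\varsigma$, of total variation at most one, on pairs consisting of $s\in[-1,1]$ and a unit vector $v$. These measures form a weakly compact convex set, and the objective is affine and continuous in $\varsigma$. The minimax theorem [15] therefore gives a fixed $\varsigma$ for which $\nu$ is still a minimizer. Set

$$
\Psi(x)=I+\frac1\epsilon\int\frac{\tilde F(s)^{-1/2}vv^\dagger\tilde F(s)^{-1/2}}{1+sx}\,d\varsigma(s,v).
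$$

Adding small point masses to $\nu$ shows that

$$
\Psi\ge0\ \text{ on }\mathsf I,\qquad \Psi\ge I\ \text{ on }\mathsf L,\qquad \Psi(0)\ge(\epsilon I+\nu_0)^{-1}. \tag{6}
$$

Removing the mass outside the grid shows that $\int_{\mathsf I\setminus\mathsf L}\operatorname{Tr}(\Psi\,d\nu)=0$.

The function $\det\Psi$ is analytic in the strip $|\operatorname{Im}\omega|<\pi$ and is not identically zero. Thus $\nu$ is finitely supported, and we let $G$ be its model. An atom of rank $k$ outside the grid gives a $k$-dimensional subspace of the kernel of $\Psi$. Since $\Psi\ge0$ nearby, the corresponding $k$ diagonal entries vanish to second order. By Hadamard's inequality, $\det\Psi$ has a zero of order at least $2k$ there.

*Jensen's formula.* In the strip,

$$
|1+s\tanh(\omega/2)|=\frac{|(1+s)e^{\omega/2}+(1-s)e^{-\omega/2}|}{2|\cosh(\omega/2)|}\ge e^{-|\operatorname{Re}\omega|}\cos\frac{\operatorname{Im}\omega}2 .
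$$

Fix $\gamma\in\mathsf L$ and map the strip onto the unit disc by $\zeta=\tanh((\omega-\gamma)/4)$. For real $\omega$ we have $\ln(1/|\zeta|)=g(\omega-\gamma)$. On the circle $|\zeta|=1-L^{-2}$, we have $|\operatorname{Re}\omega-\gamma|=O(\ln L)$, and the cosine above is at least $L^{-2}/2$. Hence $\ln|\det\Psi|\le f(L+|\gamma|)+O(\ln L)$ on that circle.

Jensen's formula and (6) first show that every unit interval contains $O(L)$ atoms, counted with rank. So there are $O(L^2)$ variables. Replacing the radius $1-L^{-2}$ by $1$ in the sum over zeros then costs $O(1)$, and we obtain

$$
{\sum_j}'\,[g(\omega_j-\gamma)+g(\omega_j+\gamma)]\le\frac f2(L+|\gamma|)-\frac12\ln\det\Psi\big|_{\omega=\gamma}+O(\ln L). \tag{7}
$$

The prime restricts the sum to modes outside the grid. Modes on the grid contribute only $O(\sqrt L)$ to $\sum_jS_\beta(\omega_j)$.

Take $\gamma=0$ in (7) and use (6). This gives $\sum_j'g(\omega_j)=O(L)$, and it bounds the left side of (5) by

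$$
\frac f2L+{\sum_j}'(S_\beta-2g)(\omega_j)+o(L).
$$

It remains to show that the last sum is at most $f\Phi(\beta)L+o(L)$. Consider any sequence of instances with $\epsilon\to0$. The measures $(fL)^{-1}\sum_j'\delta_{\omega_j}$ have bounded mass on unit intervals, so a subsequence converges vaguely to a measure $\lambda$. By (7) and lower semicontinuity, $\lambda$ satisfies the hypothesis of Lemma 1(a) at every dyadic $\gamma$, and hence at every $\gamma$.

The function $S_\beta-2g$ is upper semicontinuous, is bounded above, and decays exponentially. The upper limit of its integrals along the subsequence is therefore at most $\int(S_\beta-2g)\,d\lambda\le\Phi(\beta)$. ∎

### C. Storing the remaining modes

**Lemma 4.** *For the model of Lemma 3, the states $G_u$ with $|u|\le L\epsilon^{-1/2}$ can be stored with error $O(\epsilon)$ in $(c_f+o(1))\log(1/\epsilon)$ qubits and $(3f/2+o(1))\log(1/\epsilon)$ bits.*

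*Proof.* Round the classical variables to cells of side $\epsilon$ in a box of side $O(L\epsilon^{-1/2})$. The decoder samples uniformly from the cell. This has error $O(\epsilon)$ and uses the stated number of bits.

Let $\mathsf U$ be the set of allowed $u$ for which the classical mean is within distance $L$ of the stored cell's center. It contains the true $u$ with probability at least $1-\epsilon$. A difference $w$ of two of its points satisfies $w^T(\epsilon I+\nu_0)w\le8L^2$. Hence $\mathsf U$ has a $1/L$-net of size

$$
L^{O(1)}\det(\epsilon I+\nu_0)^{-1/2}. \tag{8}
$$

The state of the modes is $W_u\sigma W_u^\dagger$, where $W_u$ is a displacement and

$$
\sigma=e^{-H}/Z_1,\qquad H=\sum_j\omega_j\hat a_j^\dagger\hat a_j,\qquad Z_y=\operatorname{Tr}e^{-yH}.
$$

Since $F_G(0)=O(1)$, the amplitudes obey $\sum_j|\alpha_j(u)|^2\tanh(\omega_j/2)=O(|u|^2)$. For $|v|\le1/L$, factor $W_v=W_v^{\rm lo}W_v^{\rm hi}$ according to whether $\omega_j\le1$ or $\omega_j>1$.

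*Low frequencies.* We use the coherent-state representation

$$
e^{-y\hat a^\dagger\hat a}=\int\frac{d^2z}\pi\,e^{y-(e^y-1)|z|^2}|z\rangle\langle z| .
$$

Put $\eta=L^{-1/2}$. Compare the weight for $y=2(1-\beta)\omega$, displaced by $\alpha$, with the centered weight for $y=2(1-\beta-\eta)\omega$. For $\omega\le1$, their ratio is at most $\exp(2\eta+O(\omega|\alpha|^2/\eta))$. There are $O(L)$ such modes, so

$$
W_v^{\rm lo}e^{-2(1-\beta)H}W_v^{{\rm lo}\dagger}\le e^{O(\sqrt L)}e^{-2(1-\beta-\eta)H}.
$$

Let $\Pi$ project onto $H\le E$. Writing $e^{-H}=e^{-(1-\beta)H}e^{-\beta H}$, we get

$$
\|(I-\Pi)W_v^{\rm lo}\sigma\|_1\le e^{O(\sqrt L)-(1-\beta-\eta)E}\,Z_\beta/Z_1 .
$$

This is at most $\epsilon$ for a suitable $E=[L+\ln(Z_\beta/Z_1)]/(1-\beta)+o(L)$, which is $O(L)$. For that choice,

$$
\ln\operatorname{rank}\Pi\le\beta E+\ln Z_\beta=\frac\beta{1-\beta}L+\sum_jS_\beta(\omega_j)+o(L). \tag{9}
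$$

*High frequencies.* On vectors with at most $k$ high-frequency photons, the generator of $W_v^{\rm hi}$ has norm $O(|v|\sqrt{k+1})$. Thus $W_v^{\rm hi}\Pi$ is within $\epsilon$, in operator norm, of its Taylor polynomial in $v$ of degree $\lceil L\rceil$. This polynomial has $L^{O(1)}$ coefficients.

Displace the ranges of these coefficients by all points of the net, and let $P$ project onto the span of the results. Then $\|(I-P)W_u\sigma\|_1\le2\epsilon$ for every $u\in\mathsf U$. The encoder tests for $P$ and stores its range, using a fixed state if the test fails. The error is $O(\epsilon)$. Finally, (4), (5), (8) and (9) give $\ln\operatorname{rank}P\le(c_f+o(1))L$. ∎

## IV. Compression of identically prepared systems

### A. The compression protocol

We follow the plan of [1]: estimate the parameter on a few copies, then convert the others into a Gaussian state. Both steps must now be independent of the dimension.

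- *Estimation.* The quotient $(\rho_\theta-\rho_{\theta'})/|\theta-\theta'|$ is a directional derivative averaged along a segment. By (1), this average is Lipschitz in the two endpoints and the direction. The set of quotients therefore has a $1/(4M)$-net of size $O(1)$ in trace norm. Let $O_i$ be the signs of the elements of this net. By (2),
$$
\max_i|\operatorname{Tr}O_i(\rho_\theta-\rho_{\theta'})|\ge|\theta-\theta'|/(2M).
$$
Divide $\lfloor\epsilon n\rfloor$ copies among the $O_i$, measure them, and choose the best-fitting point $\theta_0$ in a grid of spacing $n^{-1/2}$. By Hoeffding's inequality, $\sqrt n|\theta-\theta_0|\le L\epsilon^{-1/2}$ with probability at least $1-\epsilon$.

- *Q-LAN.* Let $\lambda_i$ be the eigenvalues of $\rho=\rho_{\theta_0}$, and put $t=(1+s)/2$. In an eigenbasis of $\rho$, define
$$
F(s)_{ab}=\sum_{\lambda_i+\lambda_j>0}\frac{\overline{(\partial_a\rho)_{ij}}\,(\partial_b\rho)_{ij}}{t\lambda_j+(1-t)\lambda_i}. \tag{10}
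$$
This is $F_\mu$ for a symmetric measure $\mu$ supported at the points $(\lambda_j-\lambda_i)/(\lambda_j+\lambda_i)$. Its total mass $F(0)$ is the usual quantum Fisher matrix. It is $O(1)$ by (1) and at least $M^{-2}I$ by (2).

**Lemma 5 (Dimension-free Q-LAN).** *Consider an $M$-regular family. Let $\kappa$ be small enough in terms of $f$ and $M$, let $n\ge\kappa^{-100}$, and let $(1-\kappa)n\le n'\le n$. Put $\tilde F(s)=F(s/(1+\kappa^3))$. Suppose that a Gaussian model $G$ with $m$ variables satisfies*

$$
(1-\kappa')\tilde F\le F_G\le(1+\kappa')\tilde F,\qquad \kappa\le\kappa'\le1/2 .
$$

*Then there are channels $\mathcal T$ and $\mathcal S$ such that*

$$
\|\mathcal T(\rho_\theta^{\otimes n'})-G_u\|_1+\|\mathcal S(G_u)-\rho_\theta^{\otimes n}\|_1=O(m\kappa')
$$

*whenever $\theta=\theta_0+u/\sqrt n\in\Theta$ and $|u|\le1/\kappa$.*

The proof is in Appendix B. The protocol is as follows.

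- *Preprocessing.* For each grid point $\theta_0$, choose a model $G$ by Lemma 3. Choose $\mathcal T$ and $\mathcal S$ by Lemma 5, with $\kappa=\epsilon$ and $n'=n-\lfloor\epsilon n\rfloor$.
- *Encoder.*
  1. Obtain the estimate $\theta_0$ and store it classically.
  2. Apply $\mathcal T$ to the remaining copies.
  3. Store the output by Lemma 4.
- *Decoder.* Read $\theta_0$, recover the Gaussian state, and apply $\mathcal S$.

### B. Error analysis

The estimate fails with probability at most $\epsilon$, and it is independent of the remaining copies. The two conversions contribute $O(\epsilon L^3)$, since $m=O(L^2)$ and $\kappa'=O(\epsilon L)$. Storage contributes $O(\epsilon)$. Running the protocol with $\epsilon/L^4$ in place of $\epsilon$ therefore gives error at most $\epsilon$. The assumption $n\ge\epsilon^{-200}$ permits this choice.

### C. Total memory cost

The estimate occupies $(f/2)\log n+O(1)$ bits. All other memory is counted in Lemma 4. Replacing $\epsilon$ by $\epsilon/L^4$ changes those counts by a factor $1+o(1)$. This proves Theorem 1.

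## V. Optimality of the compression

We now prove Theorem 2. The idea is that an accurate protocol almost commutes with many displacement operators. It must then transmit a much noisier state together with its purification, and the entropy of that state bounds the number of qubits.

Fix a pair $(p,\beta)$ that is feasible in (3), and an integer $N\ge2$. Constants in this section may depend on $f,p,\beta,N$. We write $A\lesssim B$ for $A\le\epsilon^{-o(1)}B$.

### A. The family

Put

$$
\Xi=\epsilon^{-1/(N+5)},\qquad T=\frac{\ln\Xi}{2\pi},\qquad \mathsf R=\Xi^{N\arccos(p)/\pi}.
$$

For $h=1,\dots,N$, *group $h$* consists of the frequencies $\omega_p(k)$ with $1/N\le k\le N$ and $\cos(Tk)=h/(N+1)$. These values of $k$ form two arithmetic progressions of step $2\pi/T$. Hence, for continuous positive $\phi$,

$$
\sum_{j\in\text{group }h}\phi(\omega_j)=(1+o(1))\frac{\ln\Xi}{2\pi^2}\int_{1/N}^N\phi(\omega_p(k))\,dk. \tag{11}
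$$

Give each frequency in group $h$ a weight $w_j$ proportional to $\Xi^{-h/N}$, with $\sum_jw_j=1$. Let $x_j=\tanh(\omega_j/2)$. With the Pauli matrices $\mathsf X$ and $\mathsf Z$, define

$$
\rho_\theta=\bigoplus_{a=1}^f\bigoplus_j\frac{w_j}f\,\frac{e^{\theta_a\mathsf X/2}(I+x_j\mathsf Z)e^{\theta_a\mathsf X/2}}{2\cosh\theta_a}. \tag{12}
$$

This family has full rank and dimension $O(L)$. Condition (1) holds with $Y_a=(\mathsf X-\tanh\theta_a)/2$ on the blocks labeled by $a$. The expectation of $\mathsf X$ on those blocks is $\tanh(\theta_a)/f$, so (2) holds with $M=3f$.

Let $\sigma_u$ be the product, over all pairs $(a,j)$, of the states $\tau_{\omega_j}$ displaced by $\alpha_{aj}(u)=u_a\sqrt{w_j/(4x_j)}$. The model $G_u=\sigma_{u/\sqrt f}$ and the family (12) at $\theta_0=0$ have the same Fisher function,

$$
\frac If\sum_j\frac{w_j}{1-s^2x_j^2}.
$$

The $x_j$ are bounded away from $1$, so Lemma 5 applies with $\kappa=\kappa'=\epsilon^2$.

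Compose a protocol for (12), using $Q$ qubits, with the channels of Lemma 5. We obtain a channel $\Lambda$ whose Kraus operators have rank at most $2^Q$ and which satisfies

$$
\|\Lambda(\sigma_u)-\sigma_u\|_1\le3\epsilon\qquad(|u|\le1/\epsilon). \tag{13}
$$

Let $U$ be a Stinespring isometry of $\Lambda$.

### B. Small error implies small disturbance

Fix $u_0$ with $|u_0|\le1/(2\epsilon)$, and move it to the origin by conjugating $U$ with a displacement. The following estimates are uniform in $u_0$.

Let $\Pi$ project onto states with at most $L^2$ photons in each mode, and put $\tilde U=\Pi U\Pi$. For every state $\rho$,

$$
\|(U-\tilde U)\rho^{1/2}\|_2\le2\big(1-\|\tilde U\rho^{1/2}\|_2^2\big)^{1/2}. \tag{14}
$$

For $\rho=\sigma_v$ with $|v|\le1$, this is $O(\sqrt\epsilon)$.

For an operator $X$ that is linear in the mode operators, define

$$
[X]=X\tilde U-\tilde UX,\qquad |X|_v=\|[X]\sigma_v^{1/2}\|_2 .
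$$

This is a truncated form of Ozawa's disturbance [16]. For a function $\varphi$, put

$$
A_a[\varphi]=\sum_j\sqrt{w_jx_j}\,\big(\varphi(\omega_j)\hat a_{aj}^\dagger+\varphi(-\omega_j)\hat a_{aj}\big).
$$

The next lemma is a quantitative counterpart of the modular invariance of minimal sufficient algebras [17].

**Lemma 6.** *If $\psi$ is bounded and analytic on the strip $|\operatorname{Im}\omega|\le\pi$, then for $|v|\le1$,*

$$
\big|A_a[\psi(\omega)\cosh(\omega/2)]\big|_v\lesssim\sqrt\epsilon\,\sup|\psi| .
$$

*Proof.* Derivatives of $\sigma_v$ of any fixed order $r$ have bounded trace norm. Apply (13) to a finite-difference formula for the first derivative that has step $\epsilon^{1/r}$ and is exact on polynomials of degree less than $r$. This gives $\|\Lambda(\partial_a\sigma_v)-\partial_a\sigma_v\|_1=O_r(\epsilon^{1-1/r})$. Since $r$ is arbitrary, this norm is $\lesssim\epsilon$.

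Let $\varphi_s(\omega)=1/(1+s\tanh(\omega/2))$ and $t=(1+s)/2$. Let $X$ be $A_a[\varphi_s]$ minus its mean in $\sigma_v$. The relation $\tau_\omega\hat a^\dagger=e^{-\omega}\hat a^\dagger\tau_\omega$ gives

$$
\partial_a\sigma_v=tX\sigma_v+(1-t)\sigma_vX .
$$

Put $K=tX^\dagger X+(1-t)XX^\dagger$ and $\tilde\Lambda=\Pi\Lambda(\Pi\cdot\Pi)\Pi$. Expanding the squares, and using that $\tilde U$ is a contraction, we get

$$
t|X|_v^2+(1-t)|X^\dagger|_v^2\le\operatorname{Tr}K\tilde\Lambda(\sigma_v)+\operatorname{Tr}K\sigma_v-2\operatorname{Re}\operatorname{Tr}X^\dagger\tilde\Lambda(\partial_a\sigma_v).
$$

The right side vanishes if $\tilde\Lambda$ is replaced by the identity. The operators $\Pi K\Pi$ and $\Pi X\Pi$ have norm $L^{O(1)}$, uniformly in $s$. The Gaussian tails beyond the cutoff contribute $e^{-\Omega(L^2)}$. Hence $|A_a[\varphi_s]|_v\lesssim\sqrt{\epsilon/t}$.

For real $\omega$, Poisson's formula for the strip reads

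$$
\psi(\omega)\cosh\frac\omega2=\frac1{4\pi}\int_{\mathbb R}\frac{\psi(\zeta+i\pi)+\psi(\zeta-i\pi)}{\cosh(\zeta/2)}\,\varphi_{-\tanh(\zeta/2)}(\omega)\,d\zeta .
$$

For $|\zeta|\le2L$, use the preceding estimate and $t^{-1/2}\le2\cosh(\zeta/2)$. For the remaining $\zeta$, use the trivial bound $|A_a[\varphi_s]|_v\le L^{O(1)}$. ∎

We apply the lemma to polynomials in

$$
C(\omega)=\cos\!\big(2T\operatorname{arccosh}(p\cosh(\omega/2))\big).
$$

On the strip, $p\cosh(\omega/2)$ lies in the closed right half-plane. Thus $C$ is even and analytic there, with $|C|\le\cosh\pi T\le\Xi^{1/2}$. Also $C(0)=\cosh(2T\arccos p)$. The product

$$
B_h(\omega)=\prod_{h'\le h}\Big(C(\omega)-\frac{h'}{N+1}\Big)
$$

is $O(\Xi^{h/2})$ on the strip and vanishes at $\pm\omega_j$ for all $j$ in groups $1,\dots,h$.

*Displacements along the family.* Their generators are $P_a=A_a[\frac12\coth(\omega/2)]$. Apply Lemma 6 to

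$$
\psi(\omega)=\frac{1-B_N(\omega)/B_N(0)}{2\sinh(\omega/2)} .
$$

Since $B_N(0)$ is of order $\mathsf R$, we obtain

$$
|P_a|_v\lesssim\sqrt{\epsilon\,\Xi^N}/\mathsf R=\Xi^{-5/2}/\mathsf R. \tag{15}
$$

*Individual modes.* For $j$ in group $h$, take $\psi(\omega)=B_h(\omega)/(\omega-\omega_j)$. Its modulus at $\omega_j$ is of order $T$. It vanishes at all other points $\pm\omega_{j'}$ of groups $1,\dots,h$, and it is $O(T)$ on the later groups.

Normalize the resulting operator so that $\hat a_{aj}^\dagger$ has coefficient one, and call it $b_{aj}^\dagger$. By the choice of weights, all its other coefficients are $O(\Xi^{-1/(2N)})$. Since $1/w_j\lesssim\Xi$, applying the lemma to $\psi(\omega)$ and $\psi(-\omega)$ gives

$$
|b_{aj}|_0^2+|b_{aj}^\dagger|_0^2\lesssim\epsilon\,\Xi^{h+1}. \tag{16}
$$

### C. Random displacements

For a vector $z$ of amplitudes, let $W_z$ be the corresponding displacement. Write

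$$
\rho^z=W_z\rho W_z^\dagger,\qquad d(z;\rho)=\|(W_zU-UW_z)\rho^{1/2}\|_2\le2 .
$$

The triangle inequality gives

$$
|d(y+z;\rho)-d(y;\rho^z)|\le d(z;\rho). \tag{17}
$$

Let $u$ be normal with mean zero and covariance $\mathsf R^2I$. Independently, let the $z_{aj}$ be independent centered complex normal variables whose variances turn $\tau_{\omega_j}$ into $\tau_{\beta\omega_j}$. These variances are bounded above and away from zero. Put $\zeta=\alpha(u)+z$.

**Lemma 7.** $\mathbb E\,d(\zeta;\sigma_0)\le e^{-\Omega(L)}$.

*Proof.* If $R$ is the anti-Hermitian generator of a displacement, then

$$
e^R\tilde U-\tilde Ue^R=\int_0^1e^{(1-t)R}\,[R]\,e^{tR}\,dt. \tag{18}
$$

Together with (14) and (15), this gives $d(\alpha(v);\sigma_{u_0})\lesssim\Xi^{-5/2}/\mathsf R$ for $|v|\le1$. Adding such steps with (17) yields $d(\alpha(u);\sigma_0)\lesssim\Xi^{-5/2}$ for $|u|\le L\mathsf R$.

Except with probability $e^{-\Omega(L^2)}$, we have $|u|\le L\mathsf R$ and $|z|\le L$. It remains to bound $\mathbb E_z\,d(z;\sigma_{u_0})$ for fixed $u_0$, which we again move to the origin.

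Expand the generator of $W_z$ in the operators $b_{aj}$ and $b_{aj}^\dagger$. This change of basis differs from the identity by $e^{-\Omega(L)}$. Let $R_h$ be the part belonging to group $h$. We perform the displacements $e^{R_h}$ in the order $h=N,N-1,\dots,1$, so that the modes with the weakest bound (16) are displaced first.

By (18), it suffices to bound $\|[R_h]W_y\sigma_0^{1/2}\|_2$, where $y$ is the displacement reached at time $t$ of step $h$. For $|z|\le L$, the square of this norm is at most $L^{O(1)}\operatorname{Tr}O_h\sigma_0^y$, where

$$
O_h=\sum_{a,\ j\in\text{group }h}\big([b_{aj}]^\dagger[b_{aj}]+[b_{aj}^\dagger]^\dagger[b_{aj}^\dagger]\big),\qquad \|O_h\|\le L^{O(1)} .
$$

Up to an error $e^{-\Omega(L)}$, the vector $y$ equals $z$ on groups above $h$, equals $tz$ on group $h$, and vanishes on groups below $h$. Replace $y$ by this vector and average over $z$. The resulting state $\tau'$ is a product of thermal states. It differs from $\sigma_0$ only on groups $h,\dots,N$, and each occupation number lies between those of $\tau_{\omega_j}$ and $\tau_{\beta\omega_j}$.

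By (11) and the constraint in (3),

$$
D(\tau'\|\sigma_0)\le(N-h+1+o(1))\ln\Xi .
$$

The two states commute. Their log-likelihood ratio is a sum of $O(L)$ independent variables with uniformly exponential tails. A Chernoff bound gives

$$
\tau'\le\Xi^{N-h+2}\sigma_0+\Delta,\qquad \Delta\ge0,\quad\operatorname{Tr}\Delta\le e^{-\Omega(L)} .
$$

With (16), we conclude that

$$
\operatorname{Tr}O_h\tau'\lesssim\epsilon\,\Xi^{N+3}+e^{-\Omega(L)}=e^{-\Omega(L)}.
$$

Hence $\mathbb E\|(W_z\tilde U-\tilde UW_z)\sigma_0^{1/2}\|_2\le e^{-\Omega(L)}$. In particular, $\mathbb E\|\tilde UW_z\sigma_0^{1/2}\|_2\ge1-e^{-\Omega(L)}$, so (14) lets us replace $\tilde U$ by $U$. ∎

### D. The number of qubits

Consider the Gaussian state $\hat\sigma=\mathbb E\,\sigma_0^\zeta$. We first show that $\Lambda$ transmits it with entanglement fidelity $1-o(1)$.

Choose a Gaussian purification $|\Psi\rangle$. It is the joint vacuum of $O(L)$ modes, each a linear combination of system and reference modes. The vacuum projector of the $i$th such mode is

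$$
\Pi_i=\int\frac{d^2\gamma}\pi\,e^{-|\gamma|^2/2}D_i(\gamma),
$$

where $D_i(\gamma)$ is the product of a system displacement $W_y$ and a reference displacement.

The operator $D_i(\gamma)$ shifts every linear observable by at most $2|\gamma|$ standard deviations. The covariance of $\hat\sigma$ is at most a constant multiple of that of $\zeta$. Therefore $y$ has length $O(|\gamma|)$ in the metric given by the inverse covariance of $\zeta$. A Gaussian change of measure and the Cauchy–Schwarz inequality give

$$
\mathbb E\,d(\zeta+y;\sigma_0)\le e^{O(|\gamma|^2)}\big(\mathbb E\,d(\zeta;\sigma_0)^2\big)^{1/2}.
$$

For $|\gamma|\le L^{1/4}$, Lemma 7 and (17) now imply

$$
d(y;\hat\sigma)^2=\mathbb E\,d(y;\sigma_0^\zeta)^2\le e^{-\Omega(L)}.
$$

Integrating over $\gamma$, we find

$$
\|(I-\Pi_i)U\Psi\|=\|(\Pi_iU-U\Pi_i)\Psi\|=O(e^{-\sqrt L/2}).
$$

Since $I-|\Psi\rangle\langle\Psi|\le\sum_i(I-\Pi_i)$, the claim on the fidelity follows.

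The next step is the usual converse argument for source coding [18]. The fidelity is $\sum_K|\operatorname{Tr}K\hat\sigma|^2$, summed over the Kraus operators of $\Lambda$. If $P_K$ projects onto the range of $K$, then

$$
|\operatorname{Tr}K\hat\sigma|^2\le\operatorname{Tr}(P_K\hat\sigma)\operatorname{Tr}(K\hat\sigma K^\dagger).
$$

Thus some projector $P$ of rank at most $2^Q$ satisfies $\operatorname{Tr}P\hat\sigma\ge1-o(1)$.

Now $\hat\sigma=\mathbb E_u\,\tau^{\alpha(u)}$, where $\tau=\bigotimes_{a,j}\tau_{\beta\omega_j}$. With the photon cutoff $\Pi$ of Subsection B, Chebyshev's inequality gives

$$
\tau\le e^{-S(\tau)+L^{2/3}}\,\Pi+\Delta',\qquad \Delta'\ge0,\quad\operatorname{Tr}\Delta'=o(1).
$$

For each $a$, select one mode of group 1. Its amplitude is at least $L^{-O(1)}$ per unit of $u_a$. For a number state $|k\rangle$ with momentum wavefunction $\psi_k$,

$$
\int e^{-ix\hat p}|k\rangle\langle k|e^{ix\hat p}\,dx=2\pi|\psi_k(\hat p)|^2,
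$$

and the Hermite functions $\psi_k$ are uniformly bounded. The density of $u$ is at most $\mathsf R^{-f}$. Applying the identity to the selected modes gives

$$
\big\|\mathbb E_u\,W_{\alpha(u)}\Pi W_{\alpha(u)}^\dagger\big\|\le L^{O(1)}\mathsf R^{-f}.
$$

Consequently $Q\ln2\ge f\ln\mathsf R+S(\tau)-o(L)$. By (11), this reads

$$
\frac Q{\log(1/\epsilon)}\ge\frac{Nf}{N+5}\left(\frac{\arccos p}\pi+\frac1{2\pi^2}\int_{1/N}^NS(\tau_{\beta\omega_p(k)})\,dk\right)-o(1).
$$

Choosing $(p,\beta)$ nearly optimal in (3), and then $N$ large, proves Theorem 2.

## VI. Conclusion

For regular families and sufficiently many copies, the bound $(f/2)\log n$ of [1] holds without assumptions on the dimension or the spectrum. The quantum part of the memory can be reduced to $(c_f+o(1))\log(1/\epsilon)$ qubits, and no smaller constant works uniformly. For many parameters, $c_f$ approaches $f/2+1$.

We have not determined the smallest number of copies for which such a bound holds. It lies between one copy, where compression fails [9,10], and the polynomial in $1/\epsilon$ used here. We also leave open whether a single infinite-dimensional family attains $c_f$ at all small errors, and how far the boundedness assumption in (1) can be weakened.

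## Appendix

### A. Proof of Lemma 1

Extend $\operatorname{sech}(\omega/2)$, $S_\beta$ and $g$ over the real line, and take Fourier transforms with kernel $e^{iy\omega/\pi}$. Expanding the logarithms gives

$$
\widehat S_\beta(y)=\frac{\pi^2\,[\coth(y/\beta)-\beta\coth y]}{(1-\beta)\,y},\qquad \widehat g(y)=\frac{\pi^2\tanh y}y .
$$

With $\chi(y)=\sinh((1/\beta-2)y)/\sinh(y/\beta)$, it follows that

$$
(\widehat S_\beta-\widehat g)\cosh y=\frac{\pi^2}{2(1-\beta)}\cdot\frac{\chi(0)-\chi(y)}{y^2}\cdot\frac y{\sinh y}.
$$

For $\beta\le1/2$, the functions $\chi$ and $y/\sinh y$ are positive definite [19, Ch. 5]. The middle factor is then a positive mixture of the positive definite functions $(1-\cos by)/y^2$. The transform of $\operatorname{sech}(\omega/2)$ is $2\pi/\cosh y$, so $S_\beta-g$ is an even positive mixture of translates of $\operatorname{sech}(\omega/2)$.

Use the variable $z=\operatorname{sech}(\omega/2)\in(0,1]$. Pairing opposite translates, we obtain a positive measure $\varpi$ with

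$$
S_\beta-g=\int\frac z{1+b^2z^2}\,d\varpi(b).
$$

We use two elementary integrals. The first is familiar from Copson's treatment of the charged disc [20]:

$$
g(\omega-\omega')+g(\omega+\omega')=\ln\frac{z+z'}{|z-z'|}=\int_0^{\min(z,z')}\frac{2v\,dv}{\sqrt{(z^2-v^2)(z'^2-v^2)}},
$$

$$
\frac z{1+b^2z^2}=\int_0^z\frac{v\,dv}{(1+b^2v^2)^{3/2}\sqrt{z^2-v^2}} .
$$

Together they give

$$
S_\beta-2g=\int_0^z\frac{q(v)\,v\,dv}{\sqrt{z^2-v^2}},\qquad q(v)=\int\frac{d\varpi(b)}{(1+b^2v^2)^{3/2}}-\frac1{\sqrt{1-v^2}} .
$$

The function $q$ is strictly decreasing and tends to $-\infty$ as $v\to1$.

(a) Put $n(v)=\int_{z>v}v(z^2-v^2)^{-1/2}\,d\lambda$. Then $\int(S_\beta-2g)\,d\lambda=\int_0^1q\,n\,dv$, and the hypothesis becomes

$$
\int_0^{z'}\frac{2n(v)\,dv}{\sqrt{z'^2-v^2}}\le\frac12 .
$$

Multiply by $z'/\sqrt{p^2-z'^2}$ and integrate over $0<z'<p$. This gives $\int_0^pn\,dv\le p/(2\pi)$ for every $p\le1$. Since $q$ is decreasing,

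$$
\int_0^1q\,n\,dv\le\frac1{2\pi}\int_0^1\max(q,0)\,dv .
$$

The measure defining $\langle\cdot\rangle_p$ has $z=p\operatorname{sech}(k/2)$, and direct integration gives $n=(2\pi)^{-1}\mathbf 1_{v<p}$. Therefore

$$
\langle S_\beta-2g\rangle_p=\frac1{2\pi}\int_0^pq\,dv,\qquad \langle2g\rangle_p=\frac{\arcsin p}\pi .
$$

Maximizing over $p$ proves (a). The maximizer $p(\beta)$ is unique and less than $1$.

(b) The quantity maximized in (3), including the factor $f$, equals $f/2+f\langle S(\tau_{\beta\omega})-2g\rangle_p$. For all $\beta,\beta'\in(0,1)$,

$$
S(\tau_{\beta'\omega})\le S_\beta(\omega)+\frac\beta{1-\beta}D(\tau_{\beta'\omega}\|\tau_\omega), \tag{19}
$$

because the difference of the two sides is $D(\tau_{\beta'\omega}\|\tau_{\beta\omega})/(1-\beta)$. This proves "$\le$" in (4).

Equality holds in (19) when $\beta'=\beta$. So it suffices to find $\beta\le1/2$ for which

$$
r(\beta):=f\big\langle D(\tau_{\beta\omega}\|\tau_\omega)\big\rangle_{p(\beta)}=1 .
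$$

The brackets are jointly continuous in $(\beta,p)$, by dominated convergence and $\omega_p(k)\ge k$. By uniqueness of the maximizer, $p(\beta)$ and $r(\beta)$ are continuous. Also $p(1/2)=0$, so $r(1/2)=0$.

Suppose that $r<1$ throughout. Using $S_\beta(\omega)\le S(\tau_{\beta\omega})$, and then (19) with order $1/2$, we would get $\Phi(\beta)\le1$ for all $\beta$. This contradicts

$$
\Phi(\beta)\ge\langle S_\beta-2g\rangle_1=\frac{1+\beta}{12\beta}-\frac12 . \tag{20}
$$

The intermediate value theorem now proves (4).

At the resulting pair we have $p>0$, and (19) with order $1/2$ gives $c_f\le f/2+1-f\langle g\rangle_p<f/2+1$. The bound $c_f>f/2$ follows from (4) and $\Phi\ge0$. The function $\Phi$ is nonincreasing, and it is positive for $\beta<1/2$ because $S_\beta-2g$ is then positive at large $\omega$. Hence the minimum in (4) tends to $1$ as $f\to\infty$. Substituting (20) into (4) gives $c_1\ge1/6+1/\sqrt3$. ∎

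### B. Proof of Lemma 5

Put $r=1/(1+\kappa^3)$. We construct Gaussian models $G^-$ and $G^+$ with

$$
F_{G^-}\ge(1-O(\kappa))\tilde F,\qquad F_{G^+}\le(1+O(\kappa))\tilde F. \tag{21}
$$

We also construct channels taking $\rho_\theta^{\otimes n}$ to $G_u^-$ and $G_u^+$ to $\rho_\theta^{\otimes n}$, with errors $O(\kappa)$.

This suffices. Using $n'$ copies only rescales $u$ by $\sqrt{n'/n}$. Lemma 2(c) converts $G^-$ into $G$. It also converts $G$ into the same model with $\ell$ multiplied by $1+O(\kappa')$, and Lemma 2(a) converts that model into $G^+$. The total error is $O(m\kappa')$.

Choose a set $\mathsf N\subset[-r,r]$ of $O(\kappa^{-1}\ln(1/\kappa))$ points, such that every $s\in[-r,r]$ has a point of $\mathsf N$ at which both $1+s$ and $1-s$ change by a factor at most $1+\kappa$. Every Fisher function then changes by at most that factor. So it is enough to compare Fisher functions on $\mathsf N$.

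Subtract $\operatorname{Tr}\rho Y_a(\theta_0)$, which is imaginary, from $Y_a$. From now on $Y_a=Y_a(\theta_0)$ has mean zero.

**Step 1: bounded observables.** Fix $s\in\mathsf N$, and put $t=(1+s)/2$ and $b=t/(1-t)$. Define

$$
\|O\|_s^2=t\|O\rho^{1/2}\|_2^2+(1-t)\|\rho^{1/2}O\|_2^2,\qquad (X_a)_{ij}=\frac{(\partial_a\rho)_{ij}}{t\lambda_j+(1-t)\lambda_i}.
$$

For $c\in\mathbb C^f$ let $X_c=\sum_ac_aX_a$. By (10), $\|X_c\|_s^2=c^\dagger F(s)c$. For bounded $O$, completing the square gives

$$
2\operatorname{Re}\sum_a\bar c_a\operatorname{Tr}(\partial_a\rho\,O)-\|O\|_s^2=c^\dagger F(s)c-\|O-X_c\|_s^2. \tag{22}
$$

The matrix $X_a$ need not be bounded independently of the dimension, so we approximate it. Introduce the multipliers

$$
\eta_b(i,j)=\frac{\lambda_i}{\lambda_i+b\lambda_j},\qquad \xi_b(i,j)=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+b\lambda_j}.
$$

They act by entrywise multiplication, denoted $\circ$. We set them to zero when $\lambda_i=\lambda_j=0$; such entries enter none of the weighted norms.

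The number $\xi_b(i,j)$ is the inner product of $\sqrt{\lambda_i}e^{-\lambda_iy}$ and $\sqrt{\lambda_j}e^{-b\lambda_jy}$ in $L^2(0,\infty)$. Hence $\|\xi_b\circ O\|\le\|O\|/(2\sqrt b)$. Since $\eta_b-\eta_{b'}=\int_b^{b'}\xi_y^2\,dy$, the multiplier $\eta_b-\eta_{b'}$ has norm at most $\frac14|\ln(b'/b)|$.

Put $Z=Y_a^\dagger/(1-t)-Y_a/t$, so that $\|Z\|=O(\kappa^{-3})$. Then

$$
X_a=\frac{Y_a}t+\eta_b\circ Z=\frac{Y_a^\dagger}{1-t}-(1-\eta_b)\circ Z. \tag{23}
$$

With $K=\kappa^{-30}$, define

$$
Z_1=\frac{Y_a}t+(\eta_b-\eta_K)\circ Z,\qquad Z_2=\frac{Y_a^\dagger}{1-t}+(\eta_b-\eta_{1/K})\circ Z .
$$

Both have norm $O(\kappa^{-3}\ln(1/\kappa))$. The inequality $\eta_K^2\lambda_j\le\lambda_i/(4K)$ and its transpose give

$$
\|(X_a-Z_1)\rho^{1/2}\|_2\le\frac{\|Z\|}{2\sqrt K},\qquad \|\rho^{1/2}(X_a-Z_2)\|_2\le\frac{\|Z\|}{2\sqrt K}.
$$

Thus $Z_0=Z_1-Z_2$ satisfies $\|\rho^{1/2}Z_0\rho^{1/2}\|_1\le\|Z\|/\sqrt K$.

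Let $e$ project onto the positive part of $\rho-Z_0\rho Z_0^\dagger$. The Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ [21] yields

$$
\operatorname{Tr}\rho(I-e)+\operatorname{Tr}eZ_0\rho Z_0^\dagger\le\|\rho^{1/2}Z_0\rho^{1/2}\|_1\le\|Z\|/\sqrt K .
$$

Hence $\tilde X_a=Z_1-eZ_0=Z_2+(I-e)Z_0$ satisfies $\|\tilde X_a-X_a\|_s\le\kappa$. Subtracting its mean can only increase the left side of (22). So we may take $\tilde X_a$ centered, with norm at most $\kappa^{-4}$.

We also need the operator $B_a$ defined by $iB_a=t\,\xi_b\circ Z$. It has norm at most $\kappa^{-4}$, and (23) gives

$$
Y_a\rho^{1/2}+i\rho^{1/2}B_a=tX_a\rho^{1/2},\qquad \rho^{1/2}Y_a^\dagger-iB_a\rho^{1/2}=(1-t)\rho^{1/2}X_a. \tag{24}
$$

In particular $\operatorname{Tr}\rho B_a=0$. These identities realize the minimization of Fisher information over purifications, an idea familiar from [22].

**Step 2: purifications.** Regard $\psi=\rho^{1/2}$ and $\phi_a=Y_a\rho^{1/2}$ as vectors in Hilbert–Schmidt space. Then $\phi_a\perp\psi$. Integrating (1) along a segment gives a purification

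$$
\psi_u=\big(I+u\cdot Y/\sqrt n+O(|u|^2/n)\big)\rho^{1/2}
$$

of $\rho_\theta$, where the remainder is bounded in operator norm.

Let $J$ be the standard isometry from the symmetric $n$-particle space into the Fock space over $\psi^\perp$, which maps $\psi^{\otimes n}$ to the vacuum. Coherent-state approximations for pure states in infinite dimension appear in [23]. We need a version that keeps track of phases. If $\chi=\psi+\alpha/\sqrt n+\zeta/n$ is a unit vector, with $\alpha\perp\psi$ and $\|\alpha\|,\|\zeta\|\le B$ for some $B\ge1$, then

$$
\big\|J\chi^{\otimes n}-e^{i\operatorname{Im}\langle\psi,\zeta\rangle}|\alpha\rangle\big\|=O(B^2/\sqrt n). \tag{25}
$$

To see this, we may assume that $B^2/\sqrt n$ is small. Write

$$
\chi=e^{i\vartheta}\Big(\sqrt{1-\|\alpha'\|^2/n}\;\psi+\alpha'/\sqrt n\Big),\qquad \alpha'\perp\psi .
$$

Then $n\vartheta=\operatorname{Im}\langle\psi,\zeta\rangle+O(B^2/n)$ and $\alpha'=\alpha+O(B/\sqrt n)$. The vectors $e^{-in\vartheta}J\chi^{\otimes n}$ and $|\alpha'\rangle$ lie in one mode. Their amplitudes are the square roots of a binomial and a Poisson distribution, whose $\ell^1$ distance is at most $2\|\alpha'\|^4/n$ [24]. This proves (25). Below we use it with $B=\kappa^{-21}$.

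**Step 3: the model $G^-$.** Let $(A_j)$ list the Hermitian real and imaginary parts of all the $\tilde X_a$, for all $s\in\mathsf N$. Define $G^-$ by

$$
\Gamma_{jk}=\operatorname{Tr}\rho A_jA_k+\kappa^2\delta_{jk},\qquad \ell_{aj}=\operatorname{Tr}(\partial_a\rho\,A_j).
$$

For every Gaussian model,

$$
c^\dagger F_G(s)c=\max_x\big\{2\operatorname{Re}c^\dagger\ell x-x^\dagger(V+is\Omega)x\big\}. \tag{26}
$$

Insert the coefficients of $\sum_ac_a\tilde X_a$ and use (22). This gives $F_{G^-}\ge F-O(\kappa^2)I$ on $\mathsf N$. Since $F\ge I/(2M^2)$ and $F_{G^-}(s)\ge rF_{G^-}(rs)$, the first inequality in (21) follows.

Prepare one pointer oscillator $(\hat q_j,\hat p_j)$ for each $j$, in a pure centered Gaussian state with position variance $\kappa^2$. Apply $\exp(i\hat p\cdot A/\sqrt n)^{\otimes n}$ and discard the copies. The vector of momenta has length at most $\kappa^{-5}$, except with probability $O(\kappa^6)$.

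Let $\hat A_j=\hat a^\dagger(A_j\psi)+\hat a(A_j\psi)$ be the corresponding field operator. For momentum $y$, apply (25) to $\chi=e^{iy\cdot A/\sqrt n}\psi_u$. Here $\alpha=u\cdot\phi+i(y\cdot A)\psi$, and

$$
\operatorname{Im}\langle\psi,\zeta\rangle=\gamma(u)+\operatorname{Re}\langle(y\cdot A)\psi,u\cdot\phi\rangle+O(\kappa^{-30}/\sqrt n),
$$

where $\gamma(u)$ does not depend on $y$. The second term is exactly the phase in the composition law for displacements. Hence $J\chi^{\otimes n}$ is within $O(\kappa)$ of $e^{i\gamma(u)}e^{iy\cdot\hat A}|u\cdot\phi\rangle$.

The pointers are therefore within $O(\kappa)$ of the state obtained by coupling them to $|u\cdot\phi\rangle$ through $e^{i\hat p\cdot\hat A}$. In the Heisenberg picture this coupling fixes $\hat p$, and sends $\hat q_j$ to $\hat q_j-\hat A_j$ plus a linear function of $\hat p$. Suitable linear pointer observables thus have the statistics of $\hat A_j-\hat q_j$, which are those of $G_u^-$. Passing to the normal form gives the first channel.

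**Step 4: the model $G^+$.** Let $(B'_j)$ list the Hermitian real and imaginary parts of all the $B_a$, and put $v_j=i\rho^{1/2}B'_j\perp\psi$. On the Fock space over the span of the $\phi_a$ and $v_j$, define

$$
\hat G_u=\mathbb E_z\,|u\cdot\phi+z\cdot v\rangle\langle u\cdot\phi+z\cdot v|,
$$

where $z$ is a real centered normal vector with covariance $\kappa^{-2}I$.

For every $z$, the vector $\psi_ue^{iz\cdot B'/\sqrt n}$ purifies $\rho_\theta$. Invert $J$ on its range, prepare a fixed state on the complement, and trace out the purifying systems. By (25), this channel maps $\hat G_u$ to $\rho_\theta^{\otimes n}$ with error $O(\kappa)$.

To bound the Fisher function, consider $O=\hat a^\dagger(\alpha_+)+\hat a(\alpha_-)$. Its mean in $|w\rangle$ is $m(w)=\langle w,\alpha_+\rangle+\langle\alpha_-,w\rangle$. The expression maximized in (26) is

$$
2\operatorname{Re}\sum_a\bar c_a\,m(\phi_a)-t\|\alpha_+\|^2-(1-t)\|\alpha_-\|^2-\kappa^{-2}\sum_j|m(v_j)|^2. \tag{27}
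$$

For $s\in\mathsf N$, choose $y$ with $\sum_jy_jB'_j=\sum_ac_aB_a$ and $|y|^2=2|c|^2$. By (24),

$$
\sum_a\bar c_a\,m(\phi_a)+\sum_j\bar y_j\,m(v_j)=t\langle X_c\rho^{1/2},\alpha_+\rangle+(1-t)\langle\alpha_-,X_c^\dagger\rho^{1/2}\rangle .
$$

Completing three squares bounds (27) by

$$
\|X_c\|_s^2+\kappa^2|y|^2=c^\dagger F(s)c+2\kappa^2|c|^2 .
$$

Thus $F_{\hat G}\le(1+O(\kappa))F$ on $[-r,r]$.

Finally, let $G^+$ be $\hat G$ with its covariance multiplied by $1+\kappa^3$. Then $F_{G^+}(s)=rF_{\hat G}(rs)$, which gives the second inequality in (21). There are $O(\kappa^{-1}\ln(1/\kappa))$ variables, so Lemma 2(b) gives $\|G_u^+-\hat G_u\|_1=O(\kappa)$. The channel above therefore also works for $G^+$. ∎
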